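# THE NUMBER OF STEPS OF THE ISOTONIC REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Laws of large numbers are obtained for the number of steps of the isotonic regression estimator, for an equidistant design and a regression function with a continuous positive derivative. For i.i.d. centered errors with finite positive variance, this number is asymptotic to an explicit multiple of $n^{1/3}$. The constant is the one suggested by the Brownian limit if and only if no partial sum of the errors has an atom at zero. Otherwise there is an additional term, which involves Chernoff's density at the origin. The Brownian constant is also obtained for independent binary responses with probabilities bounded away from 0 and 1, and for a class of mixing errors with conditionally continuous laws. Long range dependent subordinated Gaussian errors of any Hermite rank are treated under power law conditions on the covariance and spectral density, and growth and nonflatness conditions on the transformation. The number of steps is then of smaller order. Its constant is the intensity of kinks of the greatest convex minorant of a Hermite process plus a parabola, which is shown to be finite.

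**1. Introduction.** Consider data

$$y_i=m(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$

where, throughout the paper, $m$ has a continuous and strictly positive derivative on $[0,1]$. Let $X$ be the linear interpolation of the sums $X(i)=y_1+\dots+y_i$, $0\le i\le n$, and write $T(x)$ for the greatest convex minorant of a function $x$. The isotonic regression estimator $\hat m(t_i)$ is the slope of $T(X)$ on $(i-1,i)$.

A *step* is a maximal set of consecutive indices on which $\hat m$ is constant. Its *length* is its cardinality, and its *level* is the value of $\hat m$ on it. We study the number $K_n$ of steps.

Anevski and Hössjer [2] derived the pointwise limit law of $\hat m$ for independent, mixing and long range dependent errors. Suppose the partial sums of the errors behave like $\sigma w$, with $w$ self similar of index $\beta$. Then, on windows of width $d_n=n^{-(1-\beta)/(2-\beta)}$, the estimator resembles the slope of $T(s^2+w(s))$. This suggests that

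$$d_nK_n\to\nu_w\int_0^1\Big(\frac{m'(t)}{2\sigma}\Big)^{1/(2-\beta)}dt, \tag{2}$$

where $\nu_w$ is the mean number of kinks of $T(s^2+w(s))$ per unit length. Weak convergence, however, gives no information on steps of length $o(nd_n)$, and it does not show that $\nu_w$ is finite. We ask whether the limit process really determines the number of steps.

The answer is negative already for i.i.d. centered errors with variance $0<\sigma^2<\infty$. With no further assumption on their law, we prove that

$$\frac{K_n}{n^{1/3}}\to\big(\nu_B+(e^{\Lambda}-1)f_Z(0)\big)\int_0^1\Big(\frac{m'(t)}{2\sigma}\Big)^{2/3}dt \tag{3}$$

in $L^1$, where

$$\Lambda=\sum_{k\ge1}\frac1kP(\varepsilon_1+\dots+\varepsilon_k=0).$$

Here $B$ is a standard two-sided Brownian motion and $f_Z$ is the density of $Z=\arg\min_s(s^2+B(s))$. Numerically, $\nu_B\approx2.108$ and $f_Z(0)\approx0.758$; see [10, 11]. Thus random signs produce about 36% more steps than standard normal errors, although $\hat m(t)$ has the same limit law in both cases.

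In the other direction, we prove (2) for mixing errors under a conditional continuity assumption, and its analogue for binary regression. We also prove it for long range dependent errors $g(\xi_i)$, with $\{\xi_i\}$ Gaussian, under conditions that cover every centered nonconstant polynomial $g$ of fractional Gaussian noise in the long memory range. In that case $w$ is a Hermite process, which is non-Gaussian when the rank exceeds one. The finiteness of $\nu_w$ is part of the result.

For constant $m$ and continuous i.i.d. errors, the law of $K_n$ goes back to Sparre Andersen [17]. For independent normal errors, Meyer and Woodroofe [12] used Stein's identity to identify $EK_n$ with the degrees of freedom of $\hat m$. They obtained the order $n^{1/3}$ and a representation of the constant. Groeneboom [9, 10] described the kinks of $T(s^2+B(s))$ by a Markov jump process and showed that $\nu_B=8EZ^2$. He proved a central limit theorem for their number and sketched its transfer to the Grenander estimator. Abramson [1] proved discreteness of the kinks for abrupt Lévy processes. All these arguments rely on independence or exchangeability. For binary data, worst case bounds on $K_n$ are given in [16]. The results for dependent data in [2, 3] do not concern the number of steps.

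Our method is to freeze all errors outside a block. The minorant can then touch $X$ close to both sides of the block only if the block sum falls in a certain interval, and the total length of these intervals has a deterministic bound. This gives a recursion over scales for the covering numbers of the contact set, which tolerates atoms. Freezing all variables but one is the idea behind the isolation lemma [14] and its continuous versions [4]. Sums of lengths of slope intervals were used by Molchan [13] in a persistence problem.

Section 2 gives the general result. Sections 3 and 4 apply it to independent and dependent data, and Section 5 lists some remaining questions. The technical proofs are in three appendices.

**2. A general law of large numbers.** In this section the law of the errors may depend on $n$. Fix $1/2\le\beta<1$ and put

$$N=n^{1/(2-\beta)},\qquad d_n=N/n=N^{\beta-1}.$$

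Let $K_{n,k}$ be the number of steps of length $k$. Let $S(\cdot)$ interpolate the sums $S_k=\varepsilon_1+\dots+\varepsilon_k$ linearly, and extend it by constants outside $[0,n]$. For $0<t<1$ define

$$\tilde v_n(s;t)=N^{-\beta}\big(S(\lfloor nt\rfloor+Ns)-S(\lfloor nt\rfloor)\big).$$

The letters $c,C$ denote positive constants that do not depend on $n$.

ASSUMPTION A1 (Weak convergence). There are a positive continuous function $\sigma(\cdot)$ on $[0,1]$ and a continuous $\beta$-self similar process $w$ on $\mathbb R$, with stationary ergodic increments, such that the following holds for each $t\in(0,1)$. The process $\tilde v_n(\cdot;t)$ converges in law to $\sigma(t)w$, uniformly on compact sets, and for all $\eta>0$,

$$\lim_{\tau\to\infty}\limsup_{n\to\infty}P\Big(\sup_{|s|\ge\tau}|\tilde v_n(s;t)/s|>\eta\Big)=0. \tag{4}$$

Under Assumption A1, $w(s)=o(|s|)$ a.s. as $|s|\to\infty$, and the convergence in law also holds for the norm $\sup_s|x(s)|/(1+|s|)$. Put $y(s)=s^2+w(s)$ and

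$$\Xi=\{s:T(y)(s)=y(s)\},\qquad \nu_w=E\,\#(\Xi\cap(0,1)),\qquad \lambda(t)=\Big(\frac{m'(t)}{2\sigma(t)}\Big)^{1/(2-\beta)}.$$

A shift of the origin changes $s^2$ by an affine function. Hence $\Xi$ is a nonempty stationary ergodic closed set. By self similarity, the contact set of $\frac12m'(t)s^2+\sigma(t)w(s)$ has the law of $\Xi/\lambda(t)$.

The next assumption controls the short steps. A *block* is a set $I=(p,q]$ of consecutive integers in $(0,n]$. Put $S_I=\sum_{i\in I}\varepsilon_i$, let $\mathcal F_I$ be generated by the errors outside $I$, and define, using a regular conditional distribution,

$$Q_I(u)=\sup_xP(x\le S_I\le x+u\mid\mathcal F_I).$$

ASSUMPTION A2 (Conditional concentration). There are $C<\infty$, $0<\gamma\le1/2$ and numbers $z_k$, decreasing to zero faster than every power of $k$, with the following property. For all $n$ and every block $I$ of length $k$, almost surely for all $u\ge0$,

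$$Q_I(u)\le C(1+u)k^{-1/2}, \tag{5}$$

$$Q_I(u)\le C(uk^{-\beta}+k^{-\gamma})+Z_I, \tag{6}$$

where $Z_I\ge0$ and $EZ_I\le z_k$.

NOTE 1. If $\beta=1/2$, then (5) implies (6). For independent errors, (5) is the Kolmogorov–Rogozin inequality; see [7]. It holds whenever $\sup_xP(x\le\varepsilon_i\le x+u_0)\le1-\eta$ for all $i$ and some $u_0,\eta>0$, with $C$ depending only on $u_0$ and $\eta$.

ASSUMPTION A3 (Boundary). As $n\to\infty$,

$$d_n\sum_{k=1}^n\big[P(|S_{(0,k]}|>k)+P(|S_{(n-k,n]}|>k)\big]\to0.$$

The last assumption is used only for steps of bounded length.

ASSUMPTION A4 (No atoms). There is a deterministic function $\omega$, with $\omega(0+)=0$, such that $Q_I(u)\le\omega(u)$ a.s. for all $n$, $I$ and $u>0$.

The following two propositions are proved in Appendix A.

PROPOSITION 1 (Short steps). *Under Assumptions A2 and A3, $EK_n=O(1/d_n)$. There is a constant $C$ such that, for all $k_0\ge1$ and $0<\delta\le1$,*

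$$\limsup_{n\to\infty}d_n\sum_{k_0<k\le\delta N}EK_{n,k}\le C(k_0^{-\gamma}+\delta^{1-\beta}).$$

*If Assumption A4 also holds, then $d_nEK_{n,k}\to0$ for each fixed $k$.*

For $\delta>0$ define

$$K_n^\delta=\sum_k\min\Big(1,\frac k{\delta N}\Big)K_{n,k},\qquad \nu(\delta)=\delta^{-1}P\big(\operatorname{dist}(0,\Xi)<\delta/2\big).$$

PROPOSITION 2 (Long steps). *Under Assumptions A1 and A2, almost surely no affine minorant of $y$ touches $y$ at three points. For each $\delta>0$,*

$$d_nK_n^\delta\to\int_0^1\lambda(t)\,\nu(\delta\lambda(t))\,dt\qquad\text{in }L^1.$$

THEOREM 1. *Suppose Assumptions A1–A3 hold. Then $0<\nu_w<\infty$, and $T(y)$ is a.s. piecewise linear, with $\Xi$ as its set of kinks. Furthermore,*

$$\lim_{k_0\to\infty}\limsup_{n\to\infty}E\Big|d_n\sum_{k>k_0}K_{n,k}-\nu_w\int_0^1\lambda(t)\,dt\Big|=0. \tag{7}$$

*If Assumption A4 also holds, then $d_nK_n\to\nu_w\int_0^1\lambda(t)\,dt$ in $L^1$.*

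PROOF. By stationarity,

$$\nu(\delta)=\delta^{-1}E\operatorname{Leb}\{s\in[0,1]:\operatorname{dist}(s,\Xi)<\delta/2\}.$$

Fatou's lemma therefore gives $\liminf_{\delta\to0}\nu(\delta)\ge\nu_w$, whether or not $\nu_w$ is finite. Since $K_n^\delta\le K_n$, the two propositions and Fatou's lemma give

$$\nu_w\int_0^1\lambda(t)\,dt\le\limsup_n d_nEK_n<\infty.$$

Thus $\Xi$ is a stationary point process of finite intensity $\nu_w$, and $\nu_w>0$ because $\Xi$ is nonempty. Markov's inequality gives $\nu(\delta)\le\nu_w$, so $\nu(\delta)\to\nu_w$.

The function $T(y)$ is affine between consecutive points of $\Xi$. It has a kink at each of them, since no three of the contact points lie on a line.

Finally,

$$\Big|\sum_{k>k_0}K_{n,k}-K_n^\delta\Big|\le\sum_{k_0<k\le\delta N}K_{n,k}+\frac{k_0}{\delta N}K_n.$$

Let $n\to\infty$ and then $\delta\to0$. This bounds the upper limit in (7) by $Ck_0^{-\gamma}$. The last assertion follows from (7) and the last part of Proposition 1. □

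**3. Independent data.** Here $\beta=1/2$, $N=n^{2/3}$, $d_n=n^{-1/3}$ and $w=B$.

3.1. *Identically distributed errors.* For an i.i.d. sequence put

$$\zeta_k=P(S_1>0,\dots,S_{k-1}>0,\ S_k=0),\qquad \Lambda=\sum_{k\ge1}P(S_k=0)/k.$$

If the errors are nondegenerate, then $\Lambda<\infty$ by Note 1.

THEOREM 2. *Let the errors be i.i.d. with mean zero and variance $0<\sigma^2<\infty$. Then, for each fixed $k$,*

$$\frac{K_{n,k}}{n^{1/3}}\to\zeta_k\,e^{\Lambda}f_Z(0)\int_0^1\Big(\frac{m'(t)}{2\sigma}\Big)^{2/3}dt \tag{8}$$

*in $L^1$, and* (3) *holds in $L^1$. In particular,* (2) *holds if and only if $P(S_k=0)=0$ for every $k\ge1$.*

PROOF. Assumption A1 follows from Donsker's theorem and the Hájek–Rényi inequality, and Assumption A2 from Note 1. By Chebyshev's inequality, the sum in Assumption A3 is $O(\log n)$. Thus (7) holds.

Relation (8) and the identity $\sum_k\zeta_k=1-e^{-\Lambda}$ are proved in Appendix B. Sum (8) over $k\le k_0$, add (7), and let $k_0\to\infty$. This gives (3). □

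NOTE 2. The extra term has the following interpretation. A fraction $f_Z(0)/\nu_B$ of the macroscopic jumps of $\hat m$ cross the graph of $m$. Such a jump sits at a local minimum of the driftless walk $S$, and this minimum is attained $e^\Lambda$ times on average. Since $m$ is strictly increasing, each tied minimum becomes a kink of its own.

For random signs, $e^\Lambda=2$. The constant in (3) is then about $2.867$, and about 13% of all steps have length two. If the errors have an atom of mass $p$ at zero and no other atom, then $e^\Lambda=1/(1-p)$. Hence the constant takes every value in $[\nu_B,\infty)$.

3.2. *Binary responses.* Discreteness of the responses does not by itself produce an extra term.

THEOREM 3. *Let the $y_i$ be independent, with $P(y_i=1)=1-P(y_i=0)=m(t_i)$, where $0<m(0)<m(1)<1$. Then, in $L^1$,*

$$\frac{K_n}{n^{1/3}}\to\nu_B\int_0^1\Big(\frac{m'(t)^2}{4m(t)(1-m(t))}\Big)^{1/3}dt.$$

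PROOF. Assumption A1 holds with $\sigma(t)^2=m(t)(1-m(t))$, by the invariance principle for bounded independent arrays and the Hájek–Rényi inequality. Assumption A2 follows from Note 1. Assumption A3 holds because $|\varepsilon_i|\le1$.

Steps of length at most $k_0$ have distinct levels in $[0,1]$, all of which are fractions with denominator at most $k_0$. Their number is therefore bounded, and (7) completes the proof. □

**4. Dependent data.** Now let $\{\varepsilon_i\}$ be stationary with mean zero. Assumption A2 conditions on both sides of a block, and we verify it from the following structure.

ASSUMPTION A5 (Conditional independence). The errors are conditionally independent given some $\sigma$-algebra $\mathcal H$. Moreover, a.s. for all $i$ and $u>0$,

$$\sup_xP(x\le\varepsilon_i\le x+u\mid\mathcal H)\le\omega(u),$$

where $\omega$ is deterministic and $\omega(0+)=0$.

This holds for the sum of any stationary sequence and an independent i.i.d. sequence with a continuous law. In particular, it holds for Gaussian sequences whose spectral density is bounded away from zero.

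Assumption A5 implies (5) and Assumption A4. Indeed, given $\mathcal H\vee\mathcal F_I$, the variable $S_I$ is a sum of independent terms. Note 1 applies to it, and its concentration function is at most that of one term. Both bounds survive averaging over $\mathcal H$.

4.1. *Weak dependence.*

THEOREM 4. *Suppose Assumption A5 and one of the following conditions hold:*

(i) *the errors are $\phi$-mixing, $E\varepsilon_1^2<\infty$ and $\sum_k\phi(k)^{1/2}<\infty$;*

(ii) *the errors are $\alpha$-mixing, $E\varepsilon_1^4<\infty$ and $\sum_k\alpha(k)^{1/2-\eta}<\infty$ for some $\eta>0$.*

*Suppose also that $\kappa^2=\sum_{k\in\mathbb Z}E\varepsilon_0\varepsilon_k>0$. Then, in $L^1$,*

$$\frac{K_n}{n^{1/3}}\to\nu_B\int_0^1\Big(\frac{m'(t)}{2\kappa}\Big)^{2/3}dt.$$

PROOF. Under (i) or (ii), $\operatorname{Var}S_k\sim\kappa^2k$ and the invariance principle holds; see [2], Section 3. The bound (4) is Lemma B.1 of [2]. This gives Assumption A1, and Chebyshev's inequality gives Assumption A3. Assumptions A2 and A4 follow from Assumption A5, so Theorem 1 applies. □

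4.2. *Long range dependence.* Let $\varepsilon_i=g(\xi_i)$, where $\{\xi_i\}$ is a stationary standard Gaussian sequence. Let $h_j$ be the Hermite polynomials, put $\eta_j=Eg(\xi_0)h_j(\xi_0)$, and let $r\ge1$ be the first index with $\eta_r\ne0$.

ASSUMPTION A6 (Gaussian sequence). For some $c_0>0$ and $0<d<1/r$, we have $E\xi_0\xi_k\sim c_0k^{-d}$. The sequence has a spectral density satisfying $f_\xi(x)\ge c|x|^{d-1}$ on $[-\pi,\pi]$.

ASSUMPTION A7 (Transformation). The function $g$ is measurable, is bounded in absolute value by a polynomial, has $Eg(\xi_0)=0$, and satisfies

$$\lim_{u\downarrow0}\ \sup_{x,z\in\mathbb R}\operatorname{Leb}\{s\in[x,x+1]:|g(s)-z|\le u\}=0.$$

Assumption A6 holds for fractional Gaussian noise with Hurst index $1-d/2$. After centering, Assumption A7 holds for every nonconstant polynomial and for $|x|^p$ with $p\ge1$.

Put

$$\beta=1-\frac{rd}2,\qquad \sigma^2=\frac{2\eta_r^2c_0^r}{r!\,(1-rd)(2-rd)}.$$

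Let $B_{r,\beta}$ be the Hermite process on $\mathbb R$ of rank $r$ and index $\beta$, with stationary increments and $EB_{r,\beta}(1)^2=1$. Write $\nu_{r,\beta}$ for the corresponding intensity $\nu_w$.

THEOREM 5. *Under Assumptions A6 and A7, $0<\nu_{r,\beta}<\infty$ and, in $L^1$,*

$$\frac{K_n}{n^{rd/(2+rd)}}\to\nu_{r,\beta}\int_0^1\Big(\frac{m'(t)}{2\sigma}\Big)^{2/(2+rd)}dt.$$

PROOF. The noncentral limit theorem ([19]; see also [2], Section 3) gives the convergence in Assumption A1, with $w=\operatorname{sgn}(\eta_r)B_{r,\beta}$. The bound (4) is again Lemma B.1 of [2]. In the time domain representation of [19], the increments of $w$ are a shift equivariant function of white noise, so they are ergodic.

Since $\{\xi_i\}$ is time reversible, $-B_{r,\beta}(\cdot)$ has the law of $B_{r,\beta}(-\,\cdot)$. The sign of $\eta_r$ therefore does not affect $\nu_w$. Assumptions A2–A4 are verified in Appendix C, and Theorem 1 applies. □

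COROLLARY 1. *For every $r\ge1$ and $1/2<\beta<1$, the slope of $T(s^2+B_{r,\beta}(s))$ is a.s. a step function. Its jump points form a stationary ergodic point process of finite positive intensity.*

PROOF. Take $g=h_r$ and fractional Gaussian noise with $d=2(1-\beta)/r$. The preceding proof shows that the assumptions of Theorem 1 hold. □

**5. Concluding remarks.** Relation (7) separates the count into a part determined by the limit process and a part made of steps of bounded length. We have evaluated the second part for every i.i.d. law with finite variance, but not for dependent errors with atoms.

Assumption A7 excludes transformations that flatten at infinity, such as the exponential function. We do not know whether Theorem 5 extends to them. We also have no closed formula for $\nu_{r,\beta}$, and we have not studied the fluctuations of $K_n$.

## APPENDIX A: PROOFS OF RESULTS IN SECTION 2

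In the first two proofs, intervals of indices are taken within $\{0,\dots,n\}$. Put $A=[m(0)-1,m(1)+1]$ and $X_b(i)=X(i)-bi$. Let $V$ be the set of indices that minimize $X_b$ for some $b\in A$. If $(p,q]$ is a step with level in $A$, then $p,q\in V$.

Let $M_\ell$ be the least number of groups, each consisting of consecutive points of $V$ and having diameter less than $\ell$, into which $V$ can be divided. Thus $M_1=\#V$.

For a block $I=(p,q]$ of length $k$, put $I^-=[p-4k,p]$ and $I^+=[q,q+4k]$. Define

$$A_I=\Big\{b\in A:\ \min_{[0,p]}X_b=\min_{I^-}X_b\ \text{ and }\ \min_{[q,n]}X_b=\min_{I^+}X_b\Big\}.$$

The first condition persists when $b$ increases, and the second when $b$ decreases. Hence $A_I$ is a closed interval, possibly empty. It is $\mathcal F_I$-measurable, and

$$A_I\ne\emptyset\quad\Longrightarrow\quad V\cap[p-4k,q+4k]\ne\emptyset. \tag{9}$$

We call $I$ a *grid block* if $k$ divides $p$.

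LEMMA A.1. *Let $\ell\in\{1,2,4,\dots\}$ and $k=\lceil\ell/2\rceil$. Let $H_\ell$ be the number of grid blocks $I$ of length $k$ for which $V$ meets both $I^-$ and $I^+$. Then $M_\ell\le M_{2\ell}+H_\ell$, and at most $H_\ell$ steps have level in $A$ and length in $[\ell,2\ell)$.*

*If all grid blocks of length $k$ satisfy $Q_I(u)\le au+\eta+Z_I$ for all $u\ge0$, with constants $a,\eta\ge0$ and $Z_I\ge0$, then*

$$EH_\ell\le90\,ak|A|+13\,\eta\,EM_{2\ell}+\sum_IEZ_I. \tag{10}$$

PROOF. Suppose $x,x'\in V$ and $\ell\le x'-x<2\ell$. Then $(x,x']$ contains a grid block $I$ of length $k$, with $x\in I^-$ and $x'\in I^+$. This proves the assertion about steps. It also shows that, in an optimal division for $M_{2\ell}$, at most $H_\ell$ groups have diameter at least $\ell$. Splitting each of them in two gives $M_\ell\le M_{2\ell}+H_\ell$.

Suppose now that $x\in I^-$ minimizes $X_{b_1}$ and $x'\in I^+$ minimizes $X_{b_2}$, with $b_1,b_2\in A$. Then $b_1\le b_2$. The continuous function

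$$b\mapsto\min_{[q,n]}X_b-\min_{[0,p]}X_b$$

is nonnegative at $b_1$ and nonpositive at $b_2$. It therefore vanishes somewhere in $[b_1,b_2]$, and this interval is contained in $A_I$. On $A_I$ the function equals $S_I+\Gamma(b)$, where

$$\Gamma(b)=\min_{I^+}X_b-\min_{I^-}X_b-S_I.$$

The function $\Gamma$ is $\mathcal F_I$-measurable and Lipschitz with constant $9k$. Thus $S_I$ lies in the $\mathcal F_I$-measurable interval $-\Gamma(A_I)$, whose length is at most $9k|A_I|$. Consequently,

$$P(V\text{ meets }I^-\text{ and }I^+\mid\mathcal F_I)\le9ak|A_I|+\eta\mathbf 1_{\{A_I\ne\emptyset\}}+Z_I. \tag{11}$$

It remains to sum over the grid blocks. Each group in the division for $M_{2\ell}$ has diameter less than $4k$. By (9), at most $13M_{2\ell}$ of the sets $A_I$ are nonempty.

For all but finitely many $b$, the values of $X_b$ are distinct. Suppose such a $b$ lies in $A_I\cap A_{I'}$, where $I'=(p',q']$ and $p'\ge p+10k$. Then $I^+$ lies strictly to the left of $I'^-$. Membership in $A_I$ gives $\min_{I^+}X_b<\min_{I'^-}X_b$, while membership in $A_{I'}$ gives the opposite inequality. Hence $b$ belongs to at most ten of the sets, and

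$$\sum_I|A_I|\le10|A|.$$

Summing (11) and taking expectations proves (10). □

PROOF OF PROPOSITION 1. Apply (10), using (5) when $k\le1/d_n$ and (6) when $k>1/d_n$. In the second case $\sum_IEZ_I\le nz_k=o(1)$ uniformly, because $1/d_n$ is a positive power of $n$. We obtain

$$EH_\ell\le C\ell^{-\gamma}EM_{2\ell}+Ce_\ell,\qquad e_\ell=\ell^{1-\beta}+\ell^{1/2}\mathbf 1_{\{\ell\le2/d_n\}}. \tag{12}$$

Since $N^{1-\beta}=1/d_n$, summation over powers of two gives

$$\sum_{\ell\le\delta N}e_\ell\le C\delta^{1-\beta}d_n^{-1}+Cd_n^{-1/2}. \tag{13}$$

For the largest power of two $\ell\le N$, we have $M_{2\ell}\le n/N+1$. Starting there, iterate

$$EM_\ell\le(1+C\ell^{-\gamma})EM_{2\ell}+Ce_\ell.$$

The product of the factors $1+C\ell^{-\gamma}$ converges, so

$$EM_\ell\le E\#V\le C/d_n\qquad\text{for all }\ell. \tag{14}$$

If a step with level below $m(0)-1$ ends at $j$, then $X(j)<j(m(0)-1)$, and hence $S_j<-j$. A similar statement holds at the right end. By Assumption A3, the expected number of steps with level outside $A$ is $o(1/d_n)$. Thus (14) gives $EK_n=O(1/d_n)$.

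Insert (14) in (12), sum over $k_0/2<\ell\le\delta N$, and use (13). This proves the second assertion.

Under Assumption A4, $Q_I(u)\le u/u_0+\omega(u_0)$ for every $u_0>0$. For fixed $\ell$, (10) and (14) then give $\limsup_nd_nEH_\ell\le C\omega(u_0)$. Letting $u_0\to0$ proves the last assertion. □

PROOF OF PROPOSITION 2. We first transfer (6) to the limit process. Fix $t\in(0,1)$ and $a<a'$, and let

$$I=(\lfloor nt\rfloor+\lfloor Na\rfloor,\ \lfloor nt\rfloor+\lfloor Na'\rfloor].$$

Let $\varphi\ge0$ be a bounded continuous function of finitely many increments of a path, taken over compact intervals disjoint from $[a,a']$. For large $n$, $\varphi(\tilde v_n)$ is $\mathcal F_I$-measurable, and so

$$E\big[\varphi(\tilde v_n);\ x<N^{-\beta}S_I<x+u\big]\le Cu(a'-a)^{-\beta}E\varphi(\tilde v_n)+o(1).$$

By the portmanteau theorem, this bound passes to the limit. Hence $w(a')-w(a)$ has a bounded conditional density, given the increments of $w$ within $(-\infty,a]$ and within $[a',\infty)$.

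Suppose $s_1<s_2<s_3$ all minimize $y(s)-bs$. Choose rationals with $s_1<a_0<s_2<a<a'<s_3$. Then $b$ is the slope at $a_0$ of the greatest convex minorant of $y$ restricted to $(-\infty,a]$. It is therefore determined by the increments to the left of $a$.

The minima of $y(s)-bs$ over $(-\infty,a]$ and over $[a',\infty)$ are equal. This prescribes $w(a')-w(a)$ as a function of the outside increments, an event of probability zero. A union over the rationals proves the first assertion.

Next we show that the kinks converge. On its natural domain put

$$y_n(s)=N^{-\beta}\big(X(\lfloor nt\rfloor+Ns)-X(\lfloor nt\rfloor)-Ns\,m(t)\big).$$

Let $\Xi_n(t)$ consist of the kinks of $T(y_n)$ and the two ends of the domain. By Skorokhod's representation, we may suppose that $\tilde v_n\to\sigma(t)w$ a.s. in the weighted norm of Section 2. Then, locally uniformly,

$$y_n(s)\to y_t(s):=\tfrac12m'(t)s^2+\sigma(t)w(s).$$

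Since $\min m'>0$, we also have $y_n(s)\ge cs^2-C'$ for large $n$, with a finite random $C'$. It follows that the Legendre transforms converge, and hence that $T(y_n)\to T(y_t)$ locally uniformly.

Let $\Xi(t)$ be the contact set of $y_t$. Every limit of points of $\Xi_n(t)$ belongs to $\Xi(t)$. Conversely, suppose a neighborhood of $s\in\Xi(t)$ misses $\Xi_n(t)$ along a subsequence. Then $T(y_t)$ is affine near $s$. The ends of its maximal interval of linearity, together with $s$, are three contact points on a line, and this has been excluded. Therefore

$$\operatorname{dist}(s,\Xi_n(t))\to\operatorname{dist}(s,\Xi(t))\qquad\text{for all }s.$$

For $L>0$ put

$$F_{n,L}(t)=\frac1{\delta L}\int_0^L\mathbf 1_{\{\operatorname{dist}(s,\Xi_n(t))<\delta/2\}}\,ds.$$

Only countably many points are at distance exactly $\delta/2$ from $\Xi(t)$. So $F_{n,L}(t)$ converges in law to the same functional of $\Xi(t)$. By the ergodic theorem, that functional tends to $\lambda(t)\nu(\delta\lambda(t))$ as $L\to\infty$. Since $F_{n,L}\le1/\delta$,

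$$\lim_{L\to\infty}\lim_{n\to\infty}\int_0^1E\big|F_{n,L}(t)-\lambda(t)\nu(\delta\lambda(t))\big|\,dt=0.$$

Finally, $\delta NK_n^\delta$ is the Lebesgue measure of the set of points of $[0,n]$ within distance $\delta N/2$ of an end of a step. By Fubini's theorem,

$$d_nK_n^\delta=\int_0^1F_{n,L}(t)\,dt+o(1),$$

with a deterministic error bound for fixed $L$ and $\delta$. This completes the proof. □

## APPENDIX B: STEPS OF BOUNDED LENGTH: INDEPENDENT ERRORS

We prove (8). Dividing the data by $\sigma$, we may assume that $\sigma=1$. Put

$$q_L^\pm=P(\pm S_j\ge0,\ 1\le j\le L).$$

Three classical results will be used.

(a) For every random walk,

$$\sum_{L\ge0}q_L^+z^L=\exp\sum_{j\ge1}\frac{z^j}jP(S_j\ge0), \tag{15}$$

and the same identity holds with strict inequalities on both sides. For a centered walk with finite positive variance, the series $c_\pm=\sum_j(P(\pm S_j\ge0)-\frac12)/j$ converge, and $q_L^\pm\sim e^{c_\pm}(\pi L)^{-1/2}$. See [8], Sections XII.7 and XVIII.5.

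Note that $c_++c_-=\Lambda$. Split a nonnegative path at its zeros and compare the two versions of (15). This gives

$$\Big(1-\sum_k\zeta_kz^k\Big)^{-1}=\exp\sum_j\frac{z^j}jP(S_j=0),$$

and hence $\sum_k\zeta_k=1-e^{-\Lambda}$.

(b) Given that $S_j\ge0$ for all $j\le L$, the variable $S_L/\sqrt L$ converges in law to $R$, which has density $xe^{-x^2/2}$ on $(0,\infty)$; see [5]. The versions with weak and strict inequalities are equivalent, by splitting at the last zero and using (a).

(c) Let $U(t,x)=P(x+B(s)+s^2+2ts>0\text{ for all }s\ge0)$. The limit $U_0(t)=\lim_{x\downarrow0}U(t,x)/x$ exists, is finite and is continuous in $t$. Moreover, $f_Z(t)=\frac12U_0(t)U_0(-t)$. See [6] and [10], Theorem 2.2.

LEMMA B.1. *Fix $C_1>0$. As $n\to\infty$, uniformly in $1\le L\le N$,*

$$P(S_j+C_1j^2/n\ge0,\ 1\le j\le L)\le q_L^+\big(1+C(L/N)^{3/2}+o(1)\big).$$

*In particular, this probability is $O(L^{-1/2})$.*

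PROOF. Put $\theta=C_1L/n$ and $r_j=P(-\theta j\le S_j<0)$. The event implies that $S_j+\theta j\ge0$ for $j\le L$. Apply (15) to this walk and to $S$. The probability is then at most $\sum_{j=0}^L\alpha_jq^+_{L-j}$, where

$$\sum_{j\ge0}\alpha_jz^j=\exp\sum_{j\ge1}r_jz^j/j.$$

By Note 1,

$$r_j\le\min\big\{P(-C_1d_nj\le S_j<0),\ Cj^{-1/2}\big\}+C\theta\sqrt j.$$

The minimum tends to zero for each fixed $j$. Since $\theta\sqrt L=C_1(L/N)^{3/2}$, dominated convergence gives

$$\Delta:=\max_{j\le L}r_j+\sum_{j\le L}r_j/j\le C(L/N)^{3/2}+o(1).$$

Now $\alpha_0=1$ and $\sum_{j=1}^L\alpha_j\le e^\Delta-1$. Differentiating the generating function gives, for $1\le j\le L$,

$$j\alpha_j=\sum_{i=1}^jr_i\alpha_{j-i}\le\Delta e^\Delta.$$

Use the bound on the sum for $j\le L/2$, and the last bound for $j>L/2$. Since $q_j^+$ is of exact order $(1+j)^{-1/2}$, we get $\sum_{j=1}^L\alpha_jq^+_{L-j}\le C\Delta q_L^+$. □

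LEMMA B.2. *Let $L_n/N\to\infty$ and $a>0$. Suppose that $cj^2\le nD_n(j)\le C_1j^2$ for $1\le j\le L_n$, and that $N^{-1/2}D_n(\lceil Ns\rceil)\to as^2$ uniformly for bounded $s>0$. Then*

$$\sqrt N\,P\big(\pm S_j+D_n(j)>0,\ 1\le j\le L_n\big)\to e^{c_\pm}a^{1/3}f_Z(0)^{1/2}.$$

PROOF. It suffices to treat the plus sign. Call the event $F_n$. For $0<\delta<1$, put $L=\lfloor\delta N\rfloor$ and

$$F_n^\delta=\{S_j\ge0,\ j\le L\}\cap\{S_j+D_n(j)>0,\ L<j\le L_n\}.$$

Since $D_n>0$, we have $F_n^\delta\subset F_n$. Lemma B.1 and (a) give

$$\limsup_n\sqrt N\,P(F_n\setminus F_n^\delta)\le C\delta^{-1/2}\delta^{3/2}=C\delta. \tag{16}$$

The increments after time $L$ are independent of the earlier ones. By (b), Donsker's theorem, the Hájek–Rényi inequality and the lower bound on $D_n$,

$$P(F_n^\delta)/q_L^+\to\psi_\delta:=P\big(\sqrt\delta R+B(s)+a(s+\delta)^2>0\text{ for all }s\ge0\big).$$

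Here $R$ is independent of $B$, so the infimum involved has no atom. Brownian scaling gives

$$\psi_\delta=EU\big(a^{2/3}\delta,\ a^{1/3}(\sqrt\delta R+a\delta^2)\big).$$

The function $U$ increases in its first argument, and $U(t,x)\le C_tx$. Bound the first argument between $0$ and a fixed $t>0$, apply dominated convergence, and then let $t\downarrow0$. By (c),

$$\lim_{\delta\to0}\delta^{-1/2}\psi_\delta=a^{1/3}U_0(0)\,ER=a^{1/3}(\pi f_Z(0))^{1/2}.$$

Since $\sqrt Nq_L^+\to e^{c_+}(\pi\delta)^{-1/2}$, the lemma follows from (16). □

PROOF OF (8). Fix $k$. Let $I=(p,q]$ have length $k$, and let $b$ be the average of the $y_i$ over $I$. The block is a step if and only if

$$X_b(i)\ge X_b(p)\ \text{ for }p<i<q,\qquad X_b(i)>X_b(p)\ \text{ for }i\notin[p,q]. \tag{17}$$

Fix $0<\eta<1$. We distinguish three cases.

(i) (The case $|S_I|\ge\eta$) Suppose $I$ is a step with $S_I\ge\eta$ and $q<n$. Then $b\ge m(t_{p+1})+\eta/k$. Put $j=\min(n-q,\lfloor cn\rfloor)$, where $c=c(k,\eta)$ is small. For large $n$, (17) forces $S_{(q,q+j]}\ge j\eta/(2k)$. This has probability $O(1/j)$.

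The case $S_I\le-\eta$ is treated in the same way on the left. Summing over $p$, the expected number of these steps is $O(\log n)$.

(ii) (The case $0<|S_I|<\eta$) If $I$ is a step, then $b\in A_I$. The event $A_I\ne\emptyset$ is independent of $S_I$. By (9), it occurs for at most $(9k+1)\#V$ blocks of length $k$. By (14), the expected number of these steps is at most

$$Ck\,d_n^{-1}P(0<|S_k|<\eta).$$

The last probability tends to zero with $\eta$. Together, cases (i) and (ii) show that the expected number of steps of length $k$ with $S_I\ne0$ is $o(1/d_n)$.

(iii) (The case $S_I=0$) Let $G_p$ be the event that $I$ is a step and $S_I=0$. On this event, $b$ equals the deterministic average $\bar m_I$ of the $m(t_i)$ over $I$. By (17), $G_p$ is the intersection of three independent events.

The inner event requires $S_I=0$ and

$$S_{(p,p+j]}\ge\sum_{i=1}^j\big(\bar m_I-m(t_{p+i})\big),\qquad 0<j<k.$$

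The right-hand sides are strictly positive and $O(1/n)$. The probability of this event therefore tends to $\zeta_k$.

The two outer events require, for all $j\ge1$ within the sample,

$$S_{(q,q+j]}+\sum_{i=1}^j\big(m(t_{q+i})-\bar m_I\big)>0,\qquad -S_{(p-j,p]}+\sum_{i=0}^{j-1}\big(\bar m_I-m(t_{p-i})\big)>0.$$

If $p/n\to t\in(0,1)$, both drifts satisfy the conditions of Lemma B.2 with $a=m'(t)/2$. Since $c_++c_-=\Lambda$,

$$NP(G_p)\to\zeta_ke^\Lambda f_Z(0)\,(m'(t)/2)^{2/3}. \tag{18}$$

It remains to show that the number of these steps concentrates. Put $L_n=\lceil N\log n\rceil$. By Lemma B.1,

$$P(G_p)\le CN^{-1/2}\big(1+\min(p,n-q,N)\big)^{-1/2}.$$

Blocks within distance $L_n$ of an end of the sample thus contribute $O(\log n)$ to the mean, and we discard them.

For the remaining blocks, let $G_p'\supset G_p$ be the event in which the outer conditions are imposed only for $j\le L_n$. Then $P(G'_p)\le C/N$, and (18) also holds for $G_p'$. By bounded convergence, the means of $d_n\sum_p\mathbf 1_{G_p}$ and $d_n\sum_p\mathbf 1_{G'_p}$ both tend to the right-hand side of (8). Their difference has constant sign, so it tends to zero in $L^1$.

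The events $G'_p$ and $G'_{p'}$ are independent if $p'-p>2L_n+k$. For other $p\le p'$, apply Lemma B.1 on four disjoint stretches: one to the left of $p$, one to the right of $p'+k$, and the two halves of the gap between the blocks, if there is one. This gives

$$P(G'_p\cap G'_{p'})\le CN^{-1}\big(1+\min(p'-p,N)\big)^{-1}.$$

Hence $\operatorname{Var}(d_n\sum_p\mathbf 1_{G'_p})=O(d_n\log n)\to0$, which proves (8). □

## APPENDIX C: CONDITIONAL CONCENTRATION: SUBORDINATED GAUSSIAN ERRORS

LEMMA C.1. *Assumptions A6 and A7 imply Assumptions A2–A4, with $\beta=1-rd/2$.*

PROOF. The assertions concern only the law of the errors, so we may choose their representation. Normalize spectral densities so that standard white noise has density one, and put $\tau^2=\frac12\inf f_\xi>0$. Write

$$\xi_i=\xi_i'+\tau e_i,$$

where the $e_i$ are i.i.d. standard normal, and $\{\xi'_i\}$ is an independent Gaussian sequence with spectral density $f_\xi-\tau^2\ge f_\xi/2$.

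The suprema of a normal density of variance $\tau^2$ over the intervals $[j,j+1]$ have a sum that is bounded uniformly in the mean. Assumption A7 therefore gives Assumption A5, with $\mathcal H$ generated by $\xi'$. This proves (5) and Assumption A4.

Put $\bar g(x)=Eg(x+\tau e_0)$. This function is smooth, all its derivatives have polynomial growth, and

$$E\bar g^{(r)}(\xi_0')=\frac{d^r}{dx^r}Eg(\xi_0+x)\Big|_{x=0}=\eta_r.$$

For a block $I$ of length $k$, write $S_I=\bar S_I+R_I$, where $\bar S_I=\sum_{i\in I}\bar g(\xi_i')$. Given $\xi'$, the remainder is a sum of independent centered variables. The Marcinkiewicz–Zygmund inequality gives

$$\|R_I\|_p\le C_p\sqrt k,\qquad p\ge2. \tag{19}$$

For a smooth function $F$ of a Gaussian vector with covariance matrix $\Sigma$, one has $\|F-EF\|_p\le C_p\|\Sigma\|^{1/2}\|\,|\nabla F|\,\|_p$; see [15]. The covariance matrix of $(\xi_i')_{i\in I}$ has operator norm $O(k^{1-d})$. Thus, for $\varphi=\bar g$ or $\bar g^{(r)}$ and weights $|a_i|\le1$,

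$$\Big\|\sum_{i\in I}a_i\big(\varphi(\xi_i')-E\varphi(\xi_i')\big)\Big\|_p\le C_pk^{1-d/2}. \tag{20}$$

Taking $p$ large in (19) and (20) shows that $\sum_kP(|S_k|>k)<\infty$. This proves Assumption A3.

It remains to prove (6), and it suffices to do so for large $k$. Call an event *negligible* if its probability tends to zero faster than every power of $k$, uniformly in $I$ and $n$.

Divide $I$ into $r+1$ nearly equal blocks $I_0,\dots,I_r$. Let $\psi_j$ be a nonnegative tent shaped sequence supported on $I_j$, with height $hk^{-d/2}$. Hölder's inequality and Parseval's identity give

$$\int_{-\pi}^{\pi}\frac{|\hat\psi_j|^2}{f_\xi-\tau^2}\le C\Big(\sum_i\psi_j(i)^2\Big)^{(1+d)/2}\Big(\sum_i(\psi_j(i+1)-\psi_j(i))^2\Big)^{(1-d)/2}\le Ch^2.$$

Fix $h>0$ small enough, independently of $k$. By the Cauchy–Schwarz inequality, every finitely supported sequence $(a_i)$ satisfies

$$\sum_{j=0}^r\Big(\sum_ia_i\psi_j(i)\Big)^2\le\operatorname{Var}\Big(\sum_ia_i\xi_i'\Big).$$

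We may therefore write

$$\xi'=\xi''+\sum_{j=0}^r\theta_j\psi_j,$$

where $\xi''$ is Gaussian, the $\theta_j$ are standard normal, and $\xi'',\theta_0,\dots,\theta_r$ and $\{e_i\}$ are independent. The errors outside $I$ do not involve the $\theta_j$, and

$$\bar S_I=\sum_{j=0}^rP_j(\theta_j),\qquad P_j(\theta)=\sum_{i\in I_j}\bar g\big(\xi_i''+\theta\psi_j(i)\big).$$

Differentiating $r$ times gives

$$P_j^{(r)}(\theta)=\sum_{i\in I_j}\psi_j(i)^r\,\bar g^{(r)}\big(\xi_i'+(\theta-\theta_j)\psi_j(i)\big).$$

Outside a negligible event, all $|\theta_j|$ and all $|\xi_i'|$ with $i\in I$ are at most $\log k$. For $|\theta|\le\log k$, the last factor then differs from $\bar g^{(r)}(\xi_i')$ by $O(k^{-d/2}(\log k)^C)$.

The sum $\sum_i\psi_j(i)^r$ has exact order $k^{1-rd/2}=k^\beta$. By (20) and $\eta_r\ne0$, there is a $c>0$ such that the event

$$\Omega=\Big\{|P_j^{(r)}(\theta)|\ge ck^\beta\text{ for all }j\text{ and all }|\theta|\le\log k\Big\}$$

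has a negligible complement. Note that $\Omega$ depends only on $\xi''$.

Condition on a value of $\xi''$ in $\Omega$, and restrict the law of $\bar S_I$ to the event $\max_j|\theta_j|\le\log k$. We claim that this measure has a density bounded by $Ck^{-\beta}$.

For $r=1$, the claim follows by a change of variables in $\theta_0$. For $r\ge2$, van der Corput's lemma ([18], Chapter VIII) states that $|P^{(r)}|\ge\mu$ on an interval $J$ implies

$$\Big|\int_Je^{ixP(\theta)}\phi(\theta)\,d\theta\Big|\le C_r|x\mu|^{-1/r}\big(\|\phi\|_\infty+\|\phi'\|_1\big).$$

Apply this to each $P_j$, with $\phi$ the standard normal density. The Fourier transform of our measure is then bounded by

$$\min\big(1,\ C|xk^\beta|^{-(r+1)/r}\big).$$

The integral of this function is $O(k^{-\beta})$, and Fourier inversion proves the claim.

Finally, put $\gamma=(\beta-\frac12)/2$ and

$$D=\Omega^c\cup\{\max_j|\theta_j|>\log k\}\cup\{|R_I|>k^{\beta-\gamma}\}.$$

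By (19), $D$ is negligible. The claim gives, for all $x$ and $u\ge0$,

$$P\big(x\le S_I\le x+u,\ D^c\mid\xi'',\ (e_i)_{i\notin I}\big)\le Ck^{-\beta}(u+2k^{\beta-\gamma}).$$

The conditioning $\sigma$-algebra contains $\mathcal F_I$. Hence (6) holds with $Z_I=P(D\mid\mathcal F_I)$. □
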